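\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ii}{\mathrm i}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{Fast primal-dual methods for bilinear saddle point problems under kernel smoothness: sharp stepsize and H\"older thresholds}
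\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast primal-dual algorithm of He and Fang for convex-concave bilinear saddle point problems uses stepsizes that do not depend on the coupling matrix $K$. We ask whether the coupling can take the place of smoothness, and show that it can. Lipschitz smoothness of the two objective functions is needed only along $\ker K$ and $\ker K^\top$, and only the curvature in these directions restricts the stepsizes. For invertible $K$, all stepsizes are admissible. In the remaining directions a $\nu$-H\"older gradient suffices: with constant stepsizes, the rate $o(1/k^2)$ for the primal-dual gap is guaranteed if and only if $\nu>1/2$, and for every $\nu\le1/2$ the exact worst-case decay exponent is $2\nu/(1-\nu)$. The lower bounds hold along single orbits of fixed finite-dimensional problems. We also give a stepsize schedule whose iteration complexity involves the kernel curvature, instead of the global Lipschitz constants, in its leading term.
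\end{abstract}

\section{Introduction}

We study the saddle point problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
with differentiable convex functions $f,g$ and a nonzero matrix $K\in\R^{m\times n}$. It is a standard model in imaging and learning \cite{CP}, and for affine $g$ it is the Lagrangian form of a linearly constrained convex program.

Methods that use explicit gradients of $f$ and $g$ are usually tuned to the global Lipschitz constants $L_f$ and $L_g$ of these gradients. This is the case for accelerated mirror-prox \cite{CLO}, for sliding methods \cite{LO,KB}, and for the recent accelerated schemes in \cite{CSR,ZXH}. Gradients that are only H\"older continuous are normally treated with a line search or with stepsizes that depend on the target accuracy \cite{DGN,NesterovU}. The coupling is known to compensate for a lack of \emph{strong convexity}: Kovalev and Borodich \cite{KB} obtained optimal linear rates when $\nabla f$ and $\nabla g$ take their values in the ranges of $K^\top$ and $K$.

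Another family of methods comes from inertial primal-dual dynamics with vanishing damping \cite{Zeng,HHF,DFV,HHXF}. By discretizing such a dynamic, He and Fang \cite{HF} arrived at the algorithm
\begin{equation}\label{alg}
\begin{cases}
(\bar x_k,\bar y_k)=(x_k,y_k)+\beta_k(x_k-x_{k-1},\,y_k-y_{k-1}),\\[0.4ex]
x_{k+1}=\bar x_k-r\bigl(\nabla f(\bar x_k)+K^\top(y_k+c_k(y_{k+1}-y_k))\bigr),\\[0.4ex]
y_{k+1}=\bar y_k-s\bigl(\nabla g(\bar y_k)-K(x_k+c_k(x_{k+1}-x_k))\bigr).
\end{cases}
\end{equation}
Here $(x_0,y_0)=(x_1,y_1)$, $\beta_k=(t_k-1)/t_{k+1}$, $c_k=t_{k+1}/\eta$, and $\{t_k\}$ is nondecreasing with
\begin{equation}\label{tk}
 t_1=1,\qquad t_k\to+\infty,\qquad t_{k+1}^2-t_k^2\le\rho t_{k+1},\qquad 0<\rho\le\eta\le1.
\end{equation}
Each step requires one linear solve. For $r\le1/L_f$ and $s\le1/L_g$, they proved the rate $\bigO(1/t_k^2)$ for the primal-dual gap and convergence of the iterates, and they obtained little-$o$ rates when $\rho<\eta<1$.

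The matrix $K$ cancels from their energy estimate, so the coupling does no harm. However, it enters \eqref{alg} implicitly and with a weight $c_k\to+\infty$. This suggests the question addressed here: \emph{how much of the smoothness assumption, and of the stepsize restriction, does the coupling make unnecessary?} Let $\ell_f$ be the smoothness constant of $f$ along $\ker K$, and $\ell_g$ that of $g$ along $\ker K^\top$. These constants may be far smaller than $L_f$ and $L_g$, and they may be finite when $L_f=L_g=+\infty$. Our answer has three parts.

{\bf (a) Stepsizes.} All conclusions of \cite[Theorem 4.3]{HF} remain valid when
\begin{equation}\label{step}
 \max\{r\ell_f,\ s\ell_g\}<4/3,
\end{equation}
however large $L_f$ and $L_g$ are. For invertible $K$ there is no restriction on $r$ and $s$. For every other $K$, the bound cannot be increased.

{\bf (b) Regularity.} Suppose that \eqref{step} holds and that the gradients are only $\nu$-H\"older continuous. For the usual choices $t_k\asymp k$, the unmodified algorithm satisfies
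\begin{equation}\label{rates}
 \cL(x_k,y^*)-\cL(x^*,y_k)=
 \begin{cases}
 \bigO(k^{-2}),&\nu>1/2,\\
 \bigO(k^{-2}\log k),&\nu=1/2,\\
 \bigO(k^{-2\nu/(1-\nu)}),&\nu<1/2.
 \end{cases}
\end{equation}
For $\nu>1/2$ the iterates converge, and the rate is $o(k^{-2})$ if $\rho<\eta<1$. We prove that the exponent $2\nu/(1-\nu)$ is exact for every $\nu\le1/2$, and that the rate $o(k^{-2})$ fails at $\nu=1/2$.

{\bf (c) Complexity.} For Lipschitz gradients, let $\chi=\max\{\ell_f/L_f,\ell_g/L_g\}$ and $\kappa=\sqrt{L_fL_g}/\sigma$, where $\sigma$ is the least positive singular value of $K$. With gradually increasing stepsizes, \eqref{alg} reaches accuracy $\epsilon$ after
\begin{equation}\label{complexity}
 2R\sqrt{\chi/\epsilon}+\bigO\Bigl((1+\kappa)\log\bigl(2+\min\{1/\chi,\,R^2/\epsilon\}\bigr)\Bigr)
\end{equation}
iterations, where $R^2=L_f\|x_0-x^*\|^2+L_g\|y_0-y^*\|^2$. The leading term improves the usual accelerated bound $\bigO(R/\sqrt\epsilon)$ by the factor $\sqrt\chi$.

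\subsection{Organization}

Section \ref{sec:pre} introduces kernel smoothness and the inequalities that follow from it. Section \ref{sec:conv} proves the convergence results in (a) and (b), and Section \ref{sec:sharp} proves their sharpness. Section \ref{sec:var} treats increasing stepsizes. Section \ref{sec:end} summarizes the results and the cases left open.

\section{Preliminaries}\label{sec:pre}

We assume that the set $\cS$ of saddle points of \eqref{prob} is nonempty. As in \cite{HF}, write
\[
 z=(x,y),\qquad h(z)=f(x)+g(y),\qquad S=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix},\qquad F(z)=\nabla h(z)+Sz,
\]
so that $\cS=F^{-1}(0)$. Let $P$ be the orthogonal projector onto $\ker S=\ker K\times\ker K^\top$, and let $Q=I-P$. The Bregman distance of $h$ is
\[
 V(z',z):=h(z')-h(z)-\ip{\nabla h(z)}{z'-z}\ge0.
\]
For an arbitrary reference point $\hat z=(\hat x,\hat y)$, the primal-dual gap is
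\[
 \cG_{\hat z}(z):=\cL(x,\hat y)-\cL(\hat x,y)=h(z)-h(\hat z)+\ip{S\hat z}{z}.
\]
This convex function vanishes at $\hat z$ and also has Bregman distance $V$. If $z^*\in\cS$, then $\cG_{z^*}=V(\cdot,z^*)$. By \cite[Proposition 2.1]{HF}, neither $\cG_{z^*}$ nor $\nabla h(z^*)$ depends on the choice of $z^*\in\cS$, and we write $\cG=\cG_{z^*}$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration indices.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are convex and differentiable, and the following hold.
\begin{itemize}
\item[(i)] There are $\ell_f,\ell_g\ge0$ such that, for all $x$ and $y$,
\[
\begin{aligned}
 f(x+v)&\le f(x)+\ip{\nabla f(x)}{v}+\tfrac{\ell_f}2\|v\|^2,&&\forall v\in\ker K,\\
 g(y+v)&\le g(y)+\ip{\nabla g(y)}{v}+\tfrac{\ell_g}2\|v\|^2,&&\forall v\in\ker K^\top.
\end{aligned}
\]
\item[(ii)] There are $\nu\in(0,1]$ and $M>0$ such that, for all $z$ and $z'$,
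\[
 \|\nabla h(z')-\nabla h(z)\|\le M\bigl(\|z'-z\|^\nu+\|z'-z\|\bigr).
\]
\end{itemize}
\end{assumption}

For example, let $f(x)=f_0(x)+\|Kx-b\|_{1+\nu}^{1+\nu}$, where $f_0$ is convex with an $L_0$-Lipschitz gradient. Then $f$ meets both requirements with $\ell_f=L_0$. If $K$ is invertible, (i) always holds with $\ell_f=\ell_g=0$. For $\nu<1$ we set
\[
 a:=\frac{2\nu}{1-\nu}.
\]

The change of variables $(x,y)\mapsto(x/\sqrt r,\,y/\sqrt s)$ turns \eqref{alg} into the same algorithm with unit stepsizes and coupling $\sqrt{rs}\,K$. It preserves the gap and Assumption \ref{ass}, with $\ell_f,\ell_g$ replaced by $r\ell_f,s\ell_g$ and with a different $M$. Unless stated otherwise, \emph{the lemmas and proofs below use these coordinates}. Thus $r=s=1$, and with $\ell$ denoting the left-hand side of \eqref{step},
\[
 V(z+v,z)\le\tfrac\ell2\|v\|^2,\qquad\forall v\in\ker S.
\]
Since $V(\cdot,z)$ is convex, it follows that for every $v$ and every $\vartheta\in(0,1)$,
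\begin{equation}\label{split}
 V(z+v,z)\le\frac{\ell}{2(1-\vartheta)}\|Pv\|^2+\vartheta V\bigl(z+\vartheta^{-1}Qv,z\bigr).
\end{equation}
Expanding the inequality $V(z'+v,z)\ge0$ gives
\begin{equation}\label{three}
 V(z',z)\ge\ip{\nabla h(z)-\nabla h(z')}{v}-V(z'+v,z').
\end{equation}

A H\"older gradient can be treated as a Lipschitz gradient with an error \cite{DGN,NesterovU}. We need a version in which the large constant appears only off the kernel. We write $\|v\|_W^2=\ip{Wv}{v}$.

\begin{lemma}\label{lem:smooth}
Let Assumption \ref{ass} hold and let $\mu>\ell$. For all sufficiently large $\Lambda$, the matrix $W=\mu P+\Lambda Q$ satisfies
\[
 \tfrac12\|\nabla h(z')-\nabla h(z)\|_{W^{-1}}^2-\Omega(\Lambda)\le V(z',z)\le\tfrac12\|z'-z\|_W^2+\Omega(\Lambda),\qquad\forall z,z',
\]
where $\Omega(\Lambda)=C\Lambda^{-1-a}$ if $\nu<1$, and $\Omega(\Lambda)=0$ if $\nu=1$. Moreover, whenever $\cG(z)$ is sufficiently small,
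\begin{equation}\label{gradgap}
 \|\nabla h(z)-\nabla h(z^*)\|\le C\,\cG(z)^{\nu/(1+\nu)}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1)$ with $\ell\le(1-\vartheta)\mu$. By Assumption \ref{ass}(ii), the last term of \eqref{split} is at most $C_1(\|Qv\|^2+\|Qv\|^{1+\nu})$ for some $C_1$. This proves the upper bound if $\nu=1$. If $\nu<1$, we also use Young's inequality in the form
\[
 C_1\xi^{1+\nu}\le\tfrac\Lambda4\xi^2+C\Lambda^{-(1+\nu)/(1-\nu)},\qquad \xi\ge0,
\]
and note that $(1+\nu)/(1-\nu)=1+a$. The lower bound follows from the upper bound and \eqref{three} with $v=W^{-1}(\nabla h(z)-\nabla h(z'))$.

In particular, $\|\nabla h(z)-\nabla h(z^*)\|^2\le2\Lambda(\cG(z)+\Omega(\Lambda))$ for large $\Lambda$. To obtain \eqref{gradgap}, keep $\Lambda$ fixed if $\nu=1$. If $\nu<1$, take $\Lambda=\cG(z)^{-1/(1+a)}$, or let $\Lambda\to+\infty$ when $\cG(z)=0$.
\end{proof}

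Condition \eqref{tk} implies $t_{k+1}-t_k\le\rho$. Hence $t_{k+1}\le2t_k$, $\beta_k\to1$, and $\sum_k1/t_k=+\infty$. The last property will be combined with the following standard fact.

\begin{lemma}[{\cite[Lemma 2.5]{HF}}]\label{lem:avg}
Suppose that $0\le\xi_{k+1}\le(1-\tau_k)\xi_k+\tau_k\epsilon_k$, where $\tau_k\in(0,1]$, $\sum_k\tau_k=+\infty$ and $0\le\epsilon_k\to0$. Then $\xi_k\to0$.
\end{lemma}

\section{Convergence analysis under kernel smoothness}\label{sec:conv}

\subsection{Discrete energy estimate}

To cover Section \ref{sec:var} as well, we first allow both stepsizes at step $k$ to be multiplied by a factor $\lambda_k>0$. Fix a reference point $\hat z$ and set
\[
 d_k:=z_k-z_{k-1},\qquad\delta_k:=z_{k+1}-\bar z_k,\qquad u_k:=\nabla h(\bar z_k)+S\hat z,\qquad e_k:=u_k-u_{k-1}.
\]
The algorithm then reads
\begin{equation}\label{scheme}
 \lambda_k^{-1}\delta_k+u_k+\eta^{-1}Sv_{k+1}=0,\qquad v_{k+1}:=\eta(z_k-\hat z)+t_{k+1}d_{k+1}.
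\end{equation}
We keep the quadratic part of the energy in \cite{HF}, namely
\[
 B_k:=\tfrac12\|w_k\|^2+\tfrac{\eta(1-\eta)}2\|z_k-\hat z\|^2,\qquad w_k:=\eta(z_k-\hat z)+(t_k-1)d_k.
\]
The descent lemma is not available for our stepsizes. We therefore replace the gap at $z_{k+1}$ by its linearization
\[
 \phi_{k+1}:=\cG_{\hat z}(\bar z_k)+\ip{u_k}{\delta_k},
\]
and use the Bregman distance between consecutive gradient points, as in the analysis of optimized gradient methods \cite{KF}. The coupling cancels in part (i) of the next lemma. Part (ii) records what that cancellation loses.

\begin{lemma}\label{lem:basic}
Let $k\ge2$, $t=t_{k+1}\ge1$, and $T_k:=\ip{e_k}{\delta_{k-1}}-V(\bar z_{k-1},\bar z_k)$.
\begin{itemize}
\item[(i)] We have
\[
 B_{k+1}+\lambda_kt^2\phi_{k+1}+\tfrac{t^2}2\|\delta_k\|^2+(1-\eta)\bigl(t-\tfrac12\bigr)\|d_{k+1}\|^2\le B_k+\lambda_kt(t-\eta)(\phi_k+T_k).
\]
If $t_2=\eta=1$, this also holds for $k=1$, with right-hand side $B_1$.
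\item[(ii)] We have $P\delta_k=-\lambda_kPu_k$ and
\[
 t\|Q\delta_k\|\le\frac1\sigma\bigl(\lambda_{k-1}^{-1}\|Q\delta_{k-1}\|+\|Qe_k\|\bigr)+(1-\eta)\|d_k\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The definitions give
\begin{equation}\label{wv}
 w_k=v_{k+1}-t\delta_k,\qquad w_{k+1}=v_{k+1}-(1-\eta)d_{k+1}.
\end{equation}
Expanding the squares, we obtain
\[
 B_{k+1}-B_k=t\ip{v_{k+1}}{\delta_k}-\tfrac{t^2}2\|\delta_k\|^2-(1-\eta)\bigl(t-\tfrac12\bigr)\|d_{k+1}\|^2.
\]
By \eqref{scheme} and skew-symmetry, $\ip{v_{k+1}}{\delta_k}=-\lambda_k\ip{v_{k+1}}{u_k}$. Consider the affine minorant $m_k(z)=\cG_{\hat z}(\bar z_k)+\ip{u_k}{z-\bar z_k}$ of $\cG_{\hat z}$. Since $v_{k+1}=tz_{k+1}-(t-\eta)z_k-\eta\hat z$,
\[
 \ip{v_{k+1}}{u_k}=t\,m_k(z_{k+1})-(t-\eta)m_k(z_k)-\eta\,m_k(\hat z).
\]
Here $m_k(z_{k+1})=\phi_{k+1}$, $m_k(\hat z)\le0$, and
\[
 m_k(z_k)=\cG_{\hat z}(\bar z_{k-1})-V(\bar z_{k-1},\bar z_k)+\ip{u_k}{\delta_{k-1}}=\phi_k+T_k.
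\]
This proves (i).

Applying $P$ to \eqref{scheme} gives the first claim in (ii). By \eqref{wv}, $v_{k+1}-v_k=t\delta_k-(1-\eta)d_k$. Subtract \eqref{scheme} at step $k-1$ from \eqref{scheme} at step $k$, and put $J=(I+\lambda_kc_kS)^{-1}$. The result is
\[
 \delta_k=\lambda_kJ\bigl(\lambda_{k-1}^{-1}\delta_{k-1}-e_k\bigr)+\frac{1-\eta}{t}(I-J)d_k.
\]
The matrix $S$ is normal and commutes with $Q$. Its eigenvalues on the range of $Q$ are purely imaginary, with modulus at least $\sigma$. Hence $\lambda_k\|JQ\|\le1/(c_k\sigma)\le1/(t\sigma)$ and $\|I-J\|\le1$, which proves (ii).
\end{proof}

For the rest of this section, let $\lambda_k=1$ and $\hat z=z^*\in\cS$, and suppose that Assumption \ref{ass}, \eqref{tk} and \eqref{step} hold. Fix $\mu$ with $\max\{1,\ell\}<\mu<4/3$, and set
\[
 \gamma:=\min\{\sigma/7,\,1/32\},\qquad\Lambda_k:=\gamma t_k,\qquad\Omega_k:=\Omega(\Lambda_k).
\]
Thus the curvature $\Lambda_k$ that we tolerate off the kernel grows with $k$. Define
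\begin{align*}
 \Phi_k&:=\phi_k+\tfrac34\|P\delta_{k-1}\|^2+2\Lambda_k\|Q\delta_{k-1}\|^2+\Omega_k,\\
 \cE_k^{z^*}&:=t_k^2\Phi_k+B_k+\tfrac{1-\eta}4t_k\|d_k\|^2.
\end{align*}
In $\cE_k^{z^*}$, only $B_k$ depends on the choice of $z^*$.

\begin{lemma}\label{lem:energy}
There is $k_0$ such that, for all $k\ge k_0$,
\begin{equation}\label{lower}
 \Phi_k\ge\cG(z_k)+\tfrac1{12}\|P\delta_{k-1}\|^2+\Lambda_k\|Q\delta_{k-1}\|^2,\qquad\Phi_k\ge\tfrac19\cG(\bar z_{k-1}),
\end{equation}
and
\begin{equation}\label{descent}
 \cE_{k+1}^{z^*}+(\eta-\rho)t_{k+1}\Phi_k+\tfrac{1-\eta}4t_{k+1}\|d_{k+1}\|^2\le\cE_k^{z^*}+t_{k+1}^2\Omega_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Take $k$ so large that $\Lambda_k\ge1$ and Lemma \ref{lem:smooth} applies with $W=\mu P+\Lambda_kQ$. The first bound in \eqref{lower} follows from $\cG(z_k)=\phi_k+V(z_k,\bar z_{k-1})$ and $\mu/2<2/3$. For the second, note that
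\[
 -\ip{u_{k-1}}{\delta_{k-1}}\le\tfrac49\|u_{k-1}\|_{W^{-1}}^2+\tfrac9{16}\|\delta_{k-1}\|_W^2\le\tfrac89\bigl(\cG(\bar z_{k-1})+\Omega_k\bigr)+\tfrac9{16}\|\delta_{k-1}\|_W^2
\]
and $9\mu/16<3/4$.

We turn to \eqref{descent}. Lemma \ref{lem:smooth} gives
\[
 T_k\le\Bigl[\ip{Pe_k}{P\delta_{k-1}}-\tfrac1{2\mu}\|Pe_k\|^2\Bigr]+\Bigl[\ip{Qe_k}{Q\delta_{k-1}}-\tfrac1{2\Lambda_k}\|Qe_k\|^2\Bigr]+\Omega_k.
\]
Since $Pe_k=P\delta_{k-1}-P\delta_k$, the first bracket equals
\[
 \bigl(\tfrac32-\tfrac1\mu\bigr)\|P\delta_{k-1}\|^2-\bigl(\tfrac1\mu-\tfrac12\bigr)\|P\delta_k\|^2-\tfrac12\bigl(1-\tfrac1\mu\bigr)\|P(\delta_k+\delta_{k-1})\|^2.
\]
By Young's inequality, the second bracket is at most $2\Lambda_k\|Q\delta_{k-1}\|^2-Y_k$, where
\[
 Y_k:=\Lambda_k\|Q\delta_{k-1}\|^2+\tfrac1{4\Lambda_k}\|Qe_k\|^2.
\]
As $1<\mu<4/3$, we conclude that $\phi_k+T_k\le\Phi_k-(\frac1\mu-\frac12)\|P\delta_k\|^2-Y_k$. Inserting this into Lemma \ref{lem:basic}(i), with $t=t_{k+1}$, yields
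\begin{equation}\label{diff}
\begin{aligned}
 \cE_{k+1}^{z^*}-\cE_k^{z^*}\le{}&(t^2-\eta t-t_k^2)\Phi_k-(1-\eta)\bigl(\tfrac34t-\tfrac12\bigr)\|d_{k+1}\|^2+t^2\Omega_{k+1}\\
 &+\Bigl[\tfrac{t^2}4-\bigl(\tfrac1\mu-\tfrac12\bigr)t(t-\eta)\Bigr]\|P\delta_k\|^2\\
 &+\Bigl[2\Lambda_{k+1}t^2\|Q\delta_k\|^2-t(t-\eta)Y_k-\tfrac{1-\eta}4t_k\|d_k\|^2\Bigr].
\end{aligned}
\end{equation}
The second line is nonpositive for large $k$, because $\frac1\mu-\frac12>\frac14$. For the third line, the Cauchy--Schwarz inequality gives
\[
 (\|Q\delta_{k-1}\|+\|Qe_k\|)^2\le(\Lambda_k^{-1}+4\Lambda_k)Y_k\le5\Lambda_kY_k.
\]
By Lemma \ref{lem:basic}(ii) and $\Lambda_k\le\Lambda_{k+1}=\gamma t\le2\gamma t_k$, it follows that
\[
 2\Lambda_{k+1}t^2\|Q\delta_k\|^2\le\frac{20\gamma^2}{\sigma^2}t^2Y_k+8\gamma(1-\eta)t_k\|d_k\|^2\le\frac{t^2}2Y_k+\frac{1-\eta}4t_k\|d_k\|^2.
\]
So the third line is nonpositive once $t\ge2$. Finally, $\Phi_k\ge0$, $t^2-\eta t-t_k^2\le(\rho-\eta)t$ and $\frac34t-\frac12\ge\frac t4$. Hence \eqref{diff} implies \eqref{descent}.
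\end{proof}

\subsection{Convergence rates and convergence of the iterates}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\{z_k\}$ be generated by \eqref{alg}--\eqref{tk} with any $r,s>0$ satisfying \eqref{step}. If $\nu<1$, then
\begin{equation}\label{general}
 \cG(z_k)\le\frac C{t_k^2}\sum_{j=1}^kt_j^{1-a}.
\end{equation}
Suppose now that either $\nu=1$, or $\nu<1$ and $\sum_kt_k^{1-a}<+\infty$. For $t_k\asymp k$, this means exactly that $\nu>1/2$. Then:
\begin{itemize}
\item[(i)] $\cG(z_k)=\bigO(1/t_k^2)$ and $\|z_k-z_{k-1}\|=\bigO(1/t_k)$.
\item[(ii)] The sequence $\{z_k\}$ converges to a saddle point.
\item[(iii)] If $\rho<\eta<1$, then
\[
 \cG(z_k)=o(1/t_k^2),\qquad\|z_k-z_{k-1}\|=o(1/t_k),\qquad\|F(z_k)\|=o\bigl(t_k^{-2\nu/(1+\nu)}\bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $\nu<1$ we have $t_k^2\Omega_k=Ct_k^{1-a}$. Summing \eqref{descent} and using \eqref{lower} gives \eqref{general}.

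Under the additional hypothesis, $\sum_kt_k^2\Omega_k<+\infty$. Hence $\cE_k^{z^*}$ has a finite limit for each $z^*\in\cS$. In particular, $\Phi_k=\bigO(1/t_k^2)$ and $\{w_k\}$ is bounded. Since $z_k-z^*$ is a convex combination of $z_{k-1}-z^*$ and $w_k/\eta$, the sequence $\{z_k\}$ is bounded. Then so is $\{(t_k-1)d_k\}$, and (i) follows.

The remaining steps follow the scheme of \cite{HF}. The comparison of two energies used there goes back to \cite{JR,BFN}. By \eqref{lower} and \eqref{gradgap}, we have $\delta_k\to0$, $u_k\to0$ and $\nabla h(z_k)\to\nabla h(z^*)$. With $q_k=S(z_k-z^*)$, equation \eqref{scheme} becomes
\begin{equation}\label{qrec}
 q_{k+1}=\Bigl(1-\frac\eta{t_{k+1}}\Bigr)q_k-\frac\eta{t_{k+1}}(\delta_k+u_k).
\end{equation}
Lemma \ref{lem:avg} gives $q_k\to0$. Thus $F(z_k)=\nabla h(z_k)-\nabla h(z^*)+q_k\to0$, and all cluster points lie in $\cS$.

Let $z'$ and $z''$ be cluster points, and put $H_k=\frac12(\|z_k-z'\|^2-\|z_k-z''\|^2)$. Then
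\[
 R_k:=\eta^{-1}\bigl(\cE_k^{z'}-\cE_k^{z''}\bigr)=H_k+(t_k-1)(H_k-H_{k-1})
\]
has a limit $R_\infty$. Since $H_k=(1-1/t_k)H_{k-1}+R_k/t_k$, Lemma \ref{lem:avg} gives $|H_k-R_\infty|\to0$. Both numbers $\pm\frac12\|z'-z''\|^2$ are cluster values of $\{H_k\}$, so $z'=z''$. This proves (ii).

For (iii), take $z^*=\lim z_k$ and set $N_k=t_k^2(\Phi_k+\frac12\|d_k\|^2)$. By (i) and (ii), $\cE_k^{z^*}-N_k\to0$, so $N_k$ converges. Summing \eqref{descent} shows that $\sum_kN_k/t_k<+\infty$. Since $\sum_k1/t_k=+\infty$, the limit is zero, which gives the first two estimates.

Let $\bar\nu=2\nu/(1+\nu)\le1$. By \eqref{lower} and \eqref{gradgap}, the vectors $\delta_k$, $u_k$ and $\nabla h(z_k)-\nabla h(z^*)$ are $o(t_k^{-\bar\nu})$. For $t=t_{k+1}$ we have
\[
 \Bigl(1-\frac\eta t\Bigr)\Bigl(\frac t{t_k}\Bigr)^{\bar\nu}\le\frac{t-\eta}{t-\rho}\le1-\frac{\eta-\rho}t.
\]
Multiplying \eqref{qrec} by $t^{\bar\nu}$ and applying Lemma \ref{lem:avg}, we find $t_k^{\bar\nu}\|q_k\|\to0$. The residual estimate follows.
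\end{proof}

\begin{remark}
For $\nu=1$, Theorem \ref{thm:main} gives all conclusions of \cite[Theorem 4.3]{HF}, with \eqref{step} in place of $\max\{rL_f,sL_g\}\le1$. For $t_k\asymp k$ it gives \eqref{rates}, and the algorithm needs no knowledge of $\nu$, $M$ or $\sigma$. A method that projects onto $\{Kx=b\}$ trivially sees only the curvature along $\ker K$. In \eqref{prob}, by contrast, there is in general no constraint, both functions are curved off the kernels, and the two groups of directions interact through $\nabla h$.
\end{remark}

\section{Sharpness of the thresholds}\label{sec:sharp}

\subsection{The stepsize threshold}

The number $4/3$ is the familiar stability limit of Nesterov's method on quadratics as the momentum tends to one; see, for example, \cite{Cohen}. No coupling can remove this limit along its kernel. We state the result in the original coordinates.

\begin{proposition}
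Let $0\ne v\in\ker K$ and $f(x)=\frac{\ell_f}2\|x\|^2$ with $r\ell_f>4/3$. If $\ip{x_1}{v}\ne0$, then for every $g$ and $s$ the iterates of \eqref{alg}--\eqref{tk} satisfy $\|x_k\|\to+\infty$. The symmetric statement holds for $\ker K^\top$.
\end{proposition}

\begin{proof}
Put $\xi_k=(-1)^{k-1}\ip{x_k}{v}$, where we may assume $\xi_1>0$. Since $Kv=0$,
\[
 \xi_{k+1}=(r\ell_f-1)\bigl((1+\beta_k)\xi_k+\beta_k\xi_{k-1}\bigr).
\]
As $\beta_1=0$, all $\xi_k$ with $k\ge1$ are positive. Moreover, $\xi_{k+1}\ge(r\ell_f-1)(1+2\beta_k)\min\{\xi_k,\xi_{k-1}\}$, and the factor tends to $3(r\ell_f-1)>1$.
\end{proof}

\subsection{The H\"older threshold}

In this subsection we use the Chambolle--Dossal rule \cite{CD},
\begin{equation}\label{CD}
 t_k=\frac{k+\alpha-2}{\alpha-1},\qquad\alpha\ge3,\qquad\rho=\frac2{\alpha-1}\le\eta\le1.
\end{equation}
Then $\beta_k=(k-1)/(k+\alpha-1)$ and $c_k=\theta(k+\alpha-1)$, where $\theta=1/(\eta(\alpha-1))$.

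We prescribe an orbit first and then interpolate a convex function along it. This strategy has been used for the heavy-ball method, with cycles in \cite{GTD} and with spirals in \cite{PT}. Our orbit combines slowly rotating spirals, which carry the gap, with a small oscillation of period four, which makes the data convex.

Identify $\R^{2d}$ with $\mathbb C^d$, equipped with the real part of the Hermitian product. Take $K=I$ and $g(y)=f(-\ii y)$. Given a sequence $\{x_k\}_{k\ge1}$, put $x_0=x_1$ and, in this subsection,
\begin{equation}\label{data}
 \bar x_k=x_k+\beta_k(x_k-x_{k-1}),\qquad\delta_k=x_{k+1}-\bar x_k,\qquad u_k=-\delta_k-\ii\bigl(x_k+c_k(x_{k+1}-x_k)\bigr).
\end{equation}
For $y_k=\ii x_k$, the dual equation in \eqref{alg} is $\ii$ times the primal one. Hence $(x_k,\ii x_k)$ is an orbit of \eqref{alg} as soon as $\nabla f(\bar x_k)=u_k$ for all $k$. For proposed function values $\Gamma_k$, define
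\[
 \Delta(j,k):=\Gamma_j-\Gamma_k-\ip{u_k}{\bar x_j-\bar x_k},\qquad q:=1+\frac1\nu=2+\frac2a.
\]
The next lemma is a case of the convex extension theorem in \cite{ALM}. We include a short proof.

\begin{lemma}\label{lem:interp}
Suppose that the data $(\bar x_k,u_k,\Gamma_k)$ are bounded and that $\Delta(j,k)\ge c\|u_j-u_k\|^q$ for all $j,k$. Then there is a convex function $f$ with a globally $\nu$-H\"older gradient such that $f(\bar x_k)=\Gamma_k$ and $\nabla f(\bar x_k)=u_k$ for all $k$.
\end{lemma}

\begin{proof}
The function $\Theta(v)=\sup_j\{\ip{v}{\bar x_j}-\Gamma_j+c\|v-u_j\|^q\}$ is finite, convex and superlinear. At $v=u_k$ the supremum is attained for $j=k$. Thus $\Theta(u_k)=\ip{u_k}{\bar x_k}-\Gamma_k$ and $\bar x_k\in\partial\Theta(u_k)$. Since $q\ge2$, Clarkson's inequality for $\|\cdot\|^q$ gives
\[
 \Theta\bigl(\tfrac{v+v'}2\bigr)\le\tfrac12\Theta(v)+\tfrac12\Theta(v')-c\bigl\|\tfrac{v-v'}2\bigr\|^q.
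\]
Therefore $\ip{x-x'}{v-v'}\ge2^{2-q}c\|v-v'\|^q$ whenever $x\in\partial\Theta(v)$ and $x'\in\partial\Theta(v')$. As $1/(q-1)=\nu$, the conjugate $f=\Theta^*$ has the required properties.
\end{proof}

The quantity $\Delta$ is additive over coordinates, so we study scalar sequences first. For $j\ne k$, write
\[
 l=j-k,\qquad N=\min\{j,k\},\qquad\tau=\min\{1,|l|/N\}.
\]

\begin{lemma}\label{lem:spiral}
Let $0<b<1$, $p>b$, $w>0$ and $\varsigma=(p+b)/2$, and consider the spiral
\[
 x_k=k^{-\varsigma}\exp(\ii wk^b/b).
\]
Then $u_k\to0$ and $\ip{u_k}{\delta_k}=o(k^{-p})$. There are values $\Gamma_k\asymp k^{-p}$ and phases $\varphi_k$, with $\varphi_{k+1}-\varphi_k\sim wk^{b-1}$, that have the following properties. Let $\psi\in(-\pi,\pi]$ be congruent to $\varphi_j-\varphi_k$ modulo $2\pi$. For large $N$,
\begin{align}
 |u_j-u_k|^2&\le CN^{b-p}(\psi^2+\tau^2),\label{sp1}\\
 \Delta(j,k)&\ge N^{-p}\bigl[c(\psi^2+\tau^2)-CN^{2b-2}-C\min\{\tau,N^{-2b}\}\bigr].\label{sp2}
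\end{align}
For fixed $l$ and $k\to+\infty$,
\begin{equation}\label{sp3}
 \Delta(k+l,k)=\theta wk^{-p}\Bigl[\frac{w^2}2l(l+1)k^{2b-2}+(\theta^{-1}-\varsigma)\frac lk+o\bigl(k^{2b-2}+k^{-1}\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Replace $k$ by a large real variable $t$ in all formulas. Put $\omega=wt^{b-1}$ and $\zeta=t^{-b}/w$, so that $\omega\zeta=1/t$. We write $O_2$ for analytic functions of $(\omega,\zeta)$ that are $\bigO(\omega^2+\zeta^2)$ at the origin. Then
\[
 \frac{x(t\pm1)}{x(t)}=\exp\bigl(\pm\omega(\ii-\varsigma\zeta+O_2)\bigr),\qquad\beta_t=1+O_2,\qquad c_t=\frac{\theta(1+O_2)}{\omega\zeta}.
\]
Substitution into \eqref{data} gives
\[
 \frac{\bar x}x=1+\ii\omega+O_2,\qquad\frac\delta x=O_2,\qquad\frac ux=\frac\theta\zeta\Bigl(1+\frac{\ii\omega}2-\ii(\theta^{-1}-\varsigma)\zeta+O_2\Bigr).
\]
Since $b<\varsigma$, we get $u\to0$ and $|u||\delta|=o(t^{-p})$. Write $\bar x=X\exp(\ii\varphi)$ and $u=U(1-\ii\xi)\exp(\ii\varphi)$, with smooth real functions $X>0$, $U$, $\xi$ and $\varphi$. Then
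\[
 X\sim t^{-\varsigma},\qquad U\sim\theta wt^{b-\varsigma},\qquad\xi=\frac\omega2+(\theta^{-1}-\varsigma)\zeta+O_2.
\]
Every analytic function of $(\omega,\zeta)$ has $t$-derivative $o(1/t)$. Hence
\[
 tX'/X\to-\varsigma<0,\qquad tU'/U\to b-\varsigma<0,\qquad t\xi'\to0,\qquad\varphi'\sim\omega.
\]
In particular, $U(1-\ii\xi)$ is $\bigO(t^{b-\varsigma})$ with derivative $\bigO(t^{b-\varsigma-1})$. This gives \eqref{sp1}, since $2(b-\varsigma)=b-p$.

For large $k$, define $\varphi_k=\varphi(k)$ and $\Gamma_k=-\int_k^{\infty}UX'\,dt\asymp k^{-p}$. The finitely many remaining values are irrelevant. A direct computation gives
\begin{equation}\label{polar}
 \Delta(j,k)=\int_k^j\bigl(U(t)-U(k)\bigr)X'(t)\,dt+X(j)U(k)\bigl(1-\cos\psi+\xi(k)\sin\psi\bigr).
\end{equation}
For fixed $l$, the integral is $\bigO(k^{-p-2})$ and $\psi\sim l\omega(k)$. This proves \eqref{sp3}.

Both $U$ and $X$ are decreasing. Restricting the integral to $[N,N+\tau N]$ therefore shows that it is at least $cN^{-p}\tau^2$, for either order of $j$ and $k$. If $\tau<1$, then $X(j)U(k)(1-\cos\psi)\ge cN^{-p}\psi^2$. If $\tau=1$, then $\psi^2\le\pi^2\tau^2$. In both cases \eqref{polar} yields
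\[
 \Delta(j,k)\ge N^{-p}\bigl[c(\psi^2+\tau^2)-C(N^{b-1}+N^{-b})|\psi|\bigr].
\]
Apply Young's inequality to $N^{b-1}|\psi|$. Estimate $N^{-b}|\psi|$ either by Young's inequality or by $|\psi|\le CN^b\tau$, whichever is better. This proves \eqref{sp2}.
\end{proof}

The oscillation of period four is
\begin{equation}\label{four}
 x_k=C_0\,\ii^kk^{-(p_0+1)/2},\qquad\Gamma_k=0,\qquad p_0>1,\quad C_0>0.
\end{equation}
By \eqref{data}, $\bar x_k=(2+\ii+o(1))x_k$ and $u_k=\theta k(1+\ii+o(1))x_k$. Consequently,
\begin{equation}\label{four1}
 |u_j-u_k|^2\le CN^{1-p_0},\qquad|\Delta(j,k)|\le CN^{-p_0},\qquad\ip{u_k}{\delta_k}=\bigO(k^{-p_0}).
\end{equation}
For fixed $l$ we obtain
\begin{equation}\label{four2}
 k^{p_0}\Delta(k+l,k)\to\theta C_0^2\varpi_l,\qquad\varpi_l:=\operatorname{Re}\bigl[(3-\ii)(1-\ii^l)\bigr].
\end{equation}
Here $\varpi_l=0,2,6,4$ for $l\equiv0,1,2,3\pmod4$, respectively.

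\begin{theorem}\label{thm:lower}
Fix $r,s>0$, parameters as in \eqref{CD}, and $\nu\in(0,1/2]$. Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $\nu\ge1/3$ and $a'=2\nu/(1-\nu)$;
\item[(B)] $a'>2\nu/(1-\nu)$.
\end{itemize}
Then there are a dimension $n=m$, convex functions $f,g$ with globally $\nu$-H\"older gradients, and an initial point, such that problem \eqref{prob} with $K=I/\sqrt{rs}$ has the saddle point $0$ and the iterates of \eqref{alg} satisfy
\[
 \cG(z_k)\ge ck^{-a'}\qquad\text{for all large }k.
\]
In case (A) one can take $n=m=8$.
\end{theorem}

\begin{proof}
In the normalized coordinates we have $r=s=1$ and $K=I$.

\emph{Step 1: the orbit.} We take one coordinate of the form \eqref{four} and finitely many spirals with parameters $(b_i,p_i,w_i)$.

In case (A), where $a\ge1$, let $p_0=a+1$ and take two spirals with
\[
 b_1=b_2=\tfrac12,\qquad p_1=p_2=a,\qquad w_2=\sqrt2\,w_1.
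\]
They share the exponent $\varsigma=a/2+1/4$. Choose $w_1$ and then $C_0$ so that
\begin{equation}\label{choice}
 w_1^2>2|\theta^{-1}-\varsigma|,\qquad4C_0^2>(w_1+w_2)|\theta^{-1}-\varsigma|.
\end{equation}

In case (B), choose an integer $J\ge7$ such that $\varepsilon=1/J$ satisfies $a+3\varepsilon\le a'$. Let $p_0=a+1+\varepsilon$ and $C_0=1$, and take spirals indexed by $i=2,\dots,J-1$, with
\[
 b_i=i\varepsilon,\qquad w_i=1,\qquad p_2=a+4\varepsilon,\qquad p_i=a+i\varepsilon\quad(i\ge3).
\]

From now on $u_k$, $\Gamma_k$ and $\Delta$ refer to the whole vector. Define
\[
 \Pi:=N^{-p_0}+\sum_iN^{-p_i}(\psi_i^2+\tau^2),\qquad\Xi:=N^{-p_0}+\sum_iN^{-p_i}\min\{\tau,N^{-2b_i}\},
\]
where the sums run over the spirals. In both cases $p_i\ge(1+a)b_i$ and $p_0\ge1+a$. Equivalently, $(p_i-b_i)q/2\ge p_i$ and $(p_0-1)q/2\ge p_0$. We also have $p_i+2-2b_i\ge p_0$. Thus \eqref{sp1}, \eqref{sp2} and \eqref{four1} give, for large $N$,
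\begin{equation}\label{PiXi}
 \|u_j-u_k\|^q\le C\Pi,\qquad\Delta(j,k)\ge c\Pi-C\Xi.
\end{equation}

\emph{Step 2: interpolation for large indices.} We claim that there is $N_0$ such that
\begin{equation}\label{claim}
 \Delta(j,k)\ge c\Pi\qquad\text{whenever }j\ne k\text{ and }N\ge N_0.
\end{equation}
If not, there is a sequence of pairs with $N\to+\infty$ and $\limsup\Delta/\Pi\le0$. Passing to a subsequence, we may assume that $l$ is a nonzero constant or that $|l|\to+\infty$.

Suppose first that $l$ is constant. Then $\Pi=\bigO(N^{-p_0})$. By \eqref{sp3} and \eqref{four2}, $\theta^{-1}N^{p_0}\Delta$ converges to
\[
 \sum_{i=1}^2w_i\Bigl[\frac{w_i^2}2l(l+1)+(\theta^{-1}-\varsigma)l\Bigr]+C_0^2\varpi_l\quad\text{in case (A)},
\]
and to $\frac12l(l+1)+\varpi_l$ in case (B). For $l\ne-1$ we have $l(l+1)\ge|l|$ and $\varpi_l\ge0$, while $\varpi_{-1}=4$. In view of \eqref{choice}, both limits are positive, which is a contradiction.

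Suppose next that $|l|\to+\infty$. By \eqref{PiXi}, it is enough to show that $\Xi=o(\Pi)$.

In case (A), $\Xi\le3N^{-a-1}$, so we need $N(\psi_1^2+\psi_2^2+\tau^2)\to+\infty$. Assume that this quantity is bounded along a subsequence. Then $\psi_1,\psi_2\to0$, and we may assume that $l/\sqrt N\to\xi\in\R$. The two phase differences are $w_ilN^{-1/2}(1+o(1))$. Hence $w_1\xi$ and $\sqrt2w_1\xi$ both lie in $2\pi\mathbb Z$, which forces $\xi=0$. But then $N\psi_1^2\sim w_1^2l^2\to+\infty$, contrary to the assumption.

In case (B),
\[
 \Xi\le N^{-p_0}+CN^{-a}\min\{N^{-3\varepsilon}\tau,\ N^{-8\varepsilon}\},\qquad p_0\ge a+8\varepsilon.
\]
If $\tau\le N^{-b_i}$, the $i$-th phase difference has modulus $\tau N^{b_i}(1+o(1))<\pi$, so $|\psi_i|\ge\frac12\tau N^{b_i}$. We distinguish three ranges of $\tau\ge1/N$.
\begin{itemize}
\item If $\tau\le N^{-3\varepsilon}$, choose $i\in\{3,\dots,J-1\}$ with $N^{-(i+1)\varepsilon}\le\tau\le N^{-i\varepsilon}$. This spiral gives $\Pi\ge\frac14N^{-a-\varepsilon}\tau=\frac14|l|N^{-p_0}$.
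\item If $N^{-3\varepsilon}<\tau\le N^{-2\varepsilon}$, the spiral $i=2$ gives $\Pi\ge\frac14N^{-a}\tau^2\ge\frac14N^{-a-6\varepsilon}$.
\item If $\tau>N^{-2\varepsilon}$, the spiral $i=3$ gives $\Pi\ge N^{-a-3\varepsilon}\tau^2\ge N^{-a-7\varepsilon}$.
\end{itemize}
In each range $\Xi=o(\Pi)$. This proves \eqref{claim}.

\emph{Step 3: interpolation for all indices.} By \eqref{PiXi} and \eqref{claim}, there is $c>0$ such that $\Delta(j,k)-c\|u_j-u_k\|^q\ge0$ for $N\ge N_0$. For $N<N_0$ this expression is at least $-C_1$ for some $C_1$, because the data are bounded. We remove this defect with one more coordinate.

Let $\tilde x_k\in\mathbb C$ be the primal orbit for $f=g=\frac\mu2|\cdot|^2$, started at $(1,\ii)$, and let $\xi_k$ be its extrapolated points. By \eqref{data},
\[
 (1+\ii c_k)\tilde x_{k+1}=(1-\mu)\xi_k+\ii(c_k-1)\tilde x_k.
\]
By induction, $\xi_k$ is a polynomial in $\mu$ of degree exactly $k-1$. Avoiding countably many values, we fix $\mu>0$ such that the $\xi_k$ are nonzero and pairwise distinct. Theorem \ref{thm:main} gives $\xi_k\to0$. Hence $|\xi_j-\xi_k|$ is bounded away from zero over all pairs $j\ne k$ with $N<N_0$.

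Append the coordinate $C_2\tilde x_k$, with gradients $\tilde u_k=\mu C_2\xi_k$ and values $\tilde\Gamma_k=\frac\mu2C_2^2|\xi_k|^2$. Its contribution to $\Delta$ is
\[
 \tilde\Delta=\tfrac\mu2C_2^2|\xi_j-\xi_k|^2=\tfrac1{2\mu}|\tilde u_j-\tilde u_k|^2.
\]
For large $C_2$, one half of $\tilde\Delta$ exceeds $C_1$ on the exceptional pairs. The other half dominates a fixed multiple of $|\tilde u_j-\tilde u_k|^q$, since $\{\tilde u_k\}$ is bounded and $q\ge2$. So the enlarged data satisfy the hypothesis of Lemma \ref{lem:interp}. Let $f$ be the resulting function and $g(y)=f(-\ii y)$. In case (A) we have used four complex coordinates.

\emph{Step 4: the gap.} All data tend to zero, so $f(0)=0$ and $\nabla f(0)=0$. Thus $0\in\cS$, and by convexity
\[
 \cG(z_{k+1})=2f(x_{k+1})\ge2\bigl(\Gamma_k+\ip{u_k}{\delta_k}\bigr).
\]
The last bracket is a sum over coordinates. Each spiral contributes at least $ck^{-p_i}$ for large $k$, and \eqref{four} contributes $\bigO(k^{-p_0})$. The appended coordinate contributes at least $-\frac\mu2C_2^2|\tilde x_{k+1}-\xi_k|^2$. This is $\bigO(k^{-3})$ by \eqref{lower}, because for the quadratic problem $Q=I$, $\Lambda_k\asymp k$ and $\Phi_k=\bigO(k^{-2})$. The smallest $p_i$ equals $a$ in case (A) and $a+3\varepsilon$ in case (B). It is at most $a'$ and less than $\min\{p_0,3\}$, so the theorem follows.
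\end{proof}

\begin{remark}
These examples satisfy Assumption \ref{ass} with $\ell_f=\ell_g=0$. Theorems \ref{thm:main} and \ref{thm:lower} therefore determine the worst-case exponent for every $\nu\le1/2$. For $1/3\le\nu<1/2$, the two bounds agree up to a constant factor. Under \eqref{CD} with $\rho<\eta<1$, the estimate $\cG(z_k)=o(1/k^2)$ holds for all problems satisfying Assumption \ref{ass} and \eqref{step} if and only if $\nu>1/2$. The lower bounds concern algorithm \eqref{alg}; they are not oracle lower bounds.
\end{remark}

\section{Fast primal-dual algorithm with increasing stepsizes}\label{sec:var}

The constants in Theorem \ref{thm:main} depend on the first $k_0$ iterations, during which large stepsizes may amplify the error. We now avoid this transient. Let $\nabla f$ and $\nabla g$ be Lipschitz continuous with constants $L_f,L_g>0$. Take $\ell_f\le L_f$ and $\ell_g\le L_g$ as in Assumption \ref{ass}(i), and define, in the original coordinates,
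\[
 \chi:=\max\Bigl\{\frac{\ell_f}{L_f},\frac{\ell_g}{L_g}\Bigr\}\in[0,1],\qquad\kappa:=\frac{\sqrt{L_fL_g}}\sigma,
\]
with the convention $1/0=+\infty$. The update of $t_k$ below is the usual one for accelerated methods with variable stepsizes \cite{SGB}.

\begin{algorithm}[H]
\caption{Fast primal-dual algorithm with increasing stepsizes}\label{alg:var}
\begin{algorithmic}
\State Choose $z_0=z_1$. Set $\eta=1$, $t_1=t_2=1$ and $\lambda_1=1/6$.
\State Compute $z_2$ from \eqref{alg} with stepsizes $\lambda_1/L_f$ and $\lambda_1/L_g$.
\For{$k=2,3,\ldots$}
\State Set
\[
 \lambda_k=\begin{cases}1/6,&t_k<12\kappa+2,\\ \min\bigl\{\frac{t_k}{t_k-1}\lambda_{k-1},\frac1{2\chi}\bigr\},&t_k\ge12\kappa+2,\end{cases}
 \qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2\lambda_{k-1}/\lambda_k}}2.
\]
\State Compute $z_{k+1}$ from \eqref{alg} with stepsizes $\lambda_k/L_f$ and $\lambda_k/L_g$.
\EndFor
\end{algorithmic}
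\end{algorithm}

\begin{theorem}\label{thm:var}
Let $\{z_k\}$ be generated by Algorithm \ref{alg:var}, and let $(x,y)$ be any point with $L_f\|x_0-x\|^2+L_g\|y_0-y\|^2\le R^2$. Then, for all $k\ge2$,
\[
 \cL(x_k,y)-\cL(x,y_k)\le\frac{R^2}{2\lambda_{k-1}t_k^2}\le\frac{12R^2}{k^2}.
\]
The middle term is at most $\epsilon$ after the number of iterations given in \eqref{complexity}, where the implied constant is absolute.
\end{theorem}

\begin{proof}
Normalize with $r=1/L_f$ and $s=1/L_g$, and take $(x,y)$ as the reference point $\hat z$. Then $\nabla h$ is $1$-Lipschitz, $\ell=\chi$, $\sigma=1/\kappa$ and $B_1\le R^2/2$. Put $A_k=\lambda_{k-1}t_k^2$. By induction, $\{\lambda_k\}$ and $\{t_k\}$ are nondecreasing, $\frac16\le\lambda_k\le\frac1{2\chi}$, and
\begin{equation}\label{Ak}
 \lambda_kt_{k+1}(t_{k+1}-1)=A_k,\qquad k\ge2.
\end{equation}

Inequality \eqref{split} with $\vartheta=1/2$ gives $V(z+v,z)\le\chi\|Pv\|^2+\|Qv\|^2$. Therefore
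\[
 \Psi_k:=\phi_k+\chi\|P\delta_{k-1}\|^2+3\|Q\delta_{k-1}\|^2\ge\cG_{\hat z}(z_k).
\]
Apply \eqref{three} with $z'=\bar z_{k-1}$, $z=\bar z_k$ and $v=P\delta_{k-1}+\frac12Qe_k$. We get
\[
 T_k\le\chi\|P\delta_{k-1}\|^2+\ip{Qe_k}{Q\delta_{k-1}}-\tfrac14\|Qe_k\|^2.
\]
By Young's inequality, $\phi_k+T_k\le\Psi_k-Z_k$, where $Z_k:=\|Q\delta_{k-1}\|^2+\frac18\|Qe_k\|^2$. Lemma \ref{lem:basic} does not use the growth condition in \eqref{tk}. Its part (i), together with \eqref{Ak} and $\lambda_k\chi\le\frac12$, gives for $t=t_{k+1}$
\[
 B_{k+1}+A_{k+1}\Psi_{k+1}\le B_k+A_k\Psi_k+\Bigl[\bigl(3\lambda_k-\tfrac12\bigr)t^2\|Q\delta_k\|^2-\lambda_kt(t-1)Z_k\Bigr].
\]
The bracket is nonpositive if $\lambda_k=1/6$. Otherwise $t\ge12\kappa+2$, and Lemma \ref{lem:basic}(ii) yields
\[
 3t^2\|Q\delta_k\|^2\le3\kappa^2\bigl(6\|Q\delta_{k-1}\|+\|Qe_k\|\bigr)^2\le132\kappa^2Z_k\le t(t-1)Z_k.
\]
So the bracket is nonpositive in this case too. For $k=1$, Lemma \ref{lem:basic}(i) gives $B_2+A_2\Psi_2\le B_1$. Hence $A_k\cG_{\hat z}(z_k)\le R^2/2$ for all $k\ge2$.

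It remains to bound $A_k$ from below. By \eqref{Ak}, $A_{k+1}-A_k=\sqrt{\lambda_kA_{k+1}}$, so
\begin{equation}\label{growth}
 \sqrt{A_{k+1}}\ge\sqrt{A_k}+\tfrac12\sqrt{\lambda_k}.
\end{equation}
Since $A_2=1/6$, this gives $A_k\ge k^2/24$. It follows that $t_k$ reaches $12\kappa+2$ at an index at most $24\kappa+5$. At the first such index, $t_k\le12\kappa+3$ and $A_k\ge2/3$. From then on, as long as $\lambda_k<1/(2\chi)$, the value $t_k$ stays constant, and both $\lambda_k$ and $A_k$ are multiplied at each step by
\[
 \frac{t_k}{t_k-1}\ge\exp\Bigl(\frac1{12\kappa+3}\Bigr).
\]
Within the number of steps given by the second term of \eqref{complexity}, we therefore reach $A_k\ge R^2/(2\epsilon)$ or $\lambda_k=1/(2\chi)$. In the latter case, \eqref{growth} shows that $\lceil2R\sqrt{\chi/\epsilon}\rceil$ further steps give $A_k\ge R^2/(2\epsilon)$.
\end{proof}

\begin{remark}
Without strong convexity or range conditions, the gradient complexities in \cite{CLO,LO,KB,HF} grow like $\epsilon^{-1/2}$, with a coefficient determined by the global Lipschitz constants. In Theorem \ref{thm:var} this coefficient is determined by the kernel curvature. For instance, if $L_f=L_g$, the leading term is
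\[
 2\|z_0-z^*\|\sqrt{\max\{\ell_f,\ell_g\}/\epsilon}.
\]
The range conditions of \cite{KB} imply that one can take $\chi=0$. Then \eqref{complexity} becomes $\bigO((1+\kappa)\log(2+R^2/\epsilon))$, which has the same dependence on $\kappa$ as the optimal gradient complexity found there. Theorem \ref{thm:var} thus connects the linear and sublinear regimes. The comparison concerns gradient evaluations: like \eqref{alg}, Algorithm \ref{alg:var} solves one linear system per step, whereas \cite{CLO,LO,KB} use only products with $K$ and $K^\top$.
\end{remark}

\section{Conclusion}\label{sec:end}

The growing implicit coupling in the algorithm of He and Fang allows step $k$ to tolerate curvature of order $t_k$ outside $\ker K\times\ker K^\top$. As a result, only the kernel curvature limits the stepsizes, the rate $o(1/k^2)$ extends exactly to H\"older exponents $\nu>1/2$, and below this threshold the worst-case exponent is $2\nu/(1-\nu)$. With increasing stepsizes, the same mechanism improves the leading term of the iteration complexity. We have not settled equality in \eqref{step}, the necessity of the logarithm at $\nu=1/2$, or the convergence of the iterates for $\nu\le1/2$.

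\end{document}
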